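# ON INFINITE OVERSAMPLING OF WAVE PACKETS AND THE SMOOTHNESS OF REFINABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be a finite combination of shifts of a compactly supported, Hölder continuous refinable function $\phi$ on $\mathbb R^d$ with a finite mask (and with locally linearly independent shifts if $d>1$). We study best $m$-term approximation in $L_p$, $1<p<\infty$, from the wavelet system of $\psi$ as the oversampling factor $2^K$ tends to infinity. If $d=1$ and $\phi$ is a spline, the Besov characterization of the approximation classes survives in the limit. In all other cases the Bernstein constants grow exponentially in $K$, and some functions are approximated arbitrarily fast in the limit system but arbitrarily slowly for each finite $K$. We find the exact order of growth for splines in all dimensions, and for all such $\phi$ on the line when the number of terms is fixed and large enough.

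The main tool is a rigidity theorem for the $L_u$-smoothness exponents $s_u$ of $\phi$: the function $s_u-d/u$ is strictly increasing unless $\phi$ is a univariate spline.

*2020 Mathematics Subject Classification.* Primary 41A17; Secondary 41A15, 41A46, 42C40.

*Key words and phrases.* Oversampling, refinable functions, nonlinear approximation, Bernstein inequality, Besov spaces, joint spectral radius.

## 1. Introduction

Compactly supported wavelets and framelets are usually obtained by filtering a refinable function. Throughout the paper, $\phi$ is a continuous, compactly supported function on $\mathbb R^d$ with $\int\phi=1$, and

$$\phi=\sum_{k\in\mathbb Z^d}a_k\phi(2\cdot-k),\qquad \psi=\sum_{k\in\mathbb Z^d}b_k\phi(\cdot-k)\ne0,$$

where $a$ and $b$ are finitely supported complex sequences. Following Borup and Nielsen [3], we call $\psi$ a wave packet and consider the oversampled dictionaries

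$$X_K(\psi):=\{\psi(2^j\cdot-k/2^K):j\in\mathbb Z,\ k\in\mathbb Z^d\},\qquad K\ge0.$$

Wavelets and framelets are included, since $X_{K+1}(\psi(2\cdot))=X_K(\psi)$.

For a dictionary $X$, let $\Sigma_m(X)$ be the set of linear combinations of at most $m$ of its elements, and let $\sigma_m(f,X)_p$ be the $L_p$-distance from $f$ to $\Sigma_m(X)$. The class $\mathcal A^\alpha_q(L_p,X)$ consists of the $f\in L_p$ with $\{m^{\alpha-1/q}\sigma_m(f,X)_p\}_{m\ge1}\in\ell_q$.

Our approximation results use the hypotheses of [3]:

**(H)** $\phi\in W^s(L_\infty)$, $0<\gamma<s$, $1<p<\infty$, and $1/\tau=\gamma/d+1/p$. If $d>1$, the integer shifts of $\phi$ are locally linearly independent.

Put $\omega_r(f,t)_u:=\sup_{|h|\le t}\|\Delta_h^rf\|_u$. The Besov space $B=\dot B^\gamma_\tau(L_\tau)$ consists of the $f\in L_p$ with

$$|f|_B:=\Big(\sum_{j\in\mathbb Z}\big(2^{j\gamma}\omega_r(f,2^{-j})_\tau\big)^\tau\Big)^{1/\tau}<\infty .$$

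All integers $r>\gamma$ give equivalent quasi-norms. Under (H), Jia's Bernstein inequality [11] (see [13] and [3, Proposition 3.1] for $d=1$) states that

$$|S|_B\le Cm^{\gamma/d}\|S\|_p,\qquad S\in\Sigma_m(X_0(\phi)).\tag{1.1}$$

Each element of $X_K(\psi)$ is a combination of $O(2^{dK})$ elements of $X_0(\phi)$. Hence, as in [3],

$$\mathcal B(m,K):=\sup_{0\ne S\in\Sigma_m(X_K(\psi))}\frac{|S|_B}{\|S\|_p}\le Cm^{\gamma/d}2^{\gamma K}.\tag{1.2}$$

Borup and Nielsen pair this with a Jackson inequality for large $K$, and identify the approximation classes as interpolation spaces between $L_p$ and $B$. Earlier results for twice oversampled framelets are in [2, 10]. The Jackson inequality of [3] rests on $\hat\psi$ having no zeros in a punctured neighbourhood of the origin. This is automatic for $d=1$, the only case in which we use it.

The classes obtained in [3] do not depend on $K$ once $K$ is large. It is therefore natural to ask whether they remain the same for

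$$X_\infty(\psi):=\bigcup_{K\ge0}X_K(\psi),$$

and whether the factor $2^{\gamma K}$ in (1.2) is only an artefact of the proof. By continuity, approximation from $X_\infty(\psi)$ amounts to allowing all real translations.

Our main result (Theorem 4.2) is that, under (H), the classes remain the same precisely when $d=1$ and $\phi$ is a spline. Here a *spline* is a function that agrees with a polynomial on each component of the complement of finitely many hyperplanes. In all other cases no rate of approximation from $X_\infty(\psi)$, however fast, implies any rate from $X_K(\psi)$.

The growth of $\mathcal B(m,K)$ is described by the smoothness exponents

$$s_u:=\sup\{\sigma:\ \omega_r(\phi,t)_u=O(t^\sigma)\text{ as }t\to0\text{ for some }r\},\qquad0<u\le\infty,$$

through the number

$$\kappa:=(s_p-d/p)-(s_\tau-d/\tau)=\gamma-s_\tau+s_p .$$

This is the amount by which $\phi$ is smoother in $L_p$ than the Sobolev embedding predicts from its smoothness in $L_\tau$. Theorem 2.5 shows that $\kappa>0$ unless $\phi$ is a univariate spline. Under (H), for $m$ at least a constant $m_0$ and all $K\ge0$, we prove

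$$
\begin{aligned}
\mathcal B(m,K)&\ge c_\varepsilon m^{\gamma/d}2^{(\kappa-\varepsilon)K}&&\text{for all }d\text{ and }\varepsilon>0,\\
\mathcal B(m,K)&\asymp\big(m2^{(d-1)K}\big)^{\gamma/d}&&\text{if }\phi\text{ is a spline},\\
\mathcal B(m,K)&\asymp2^{\kappa K}&&\text{if }d=1\text{ and }m\text{ is fixed.}
\end{aligned}
$$

Kyriazis and Petrushev [14] asked whether a Bernstein inequality holds for the dictionary of all dilates and translates of a given function. For univariate splines this follows from Petrushev's theorem on free knots [17]. For multivariate piecewise polynomials, thin cells are a well-known obstruction, see [7]. The closest result to ours is due to Nielsen [16]. He disproves the inequality for the Gaussian and for rational kernels when $d\ge2$, and shows that Gaussian Bernstein constants diverge on finer and finer lattices. His examples use a growing number of terms. We decide the question for every wave packet satisfying (H), also when $d=1$, and the failure occurs with a fixed number of terms (Corollary 4.3).

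The description of smoothness by joint spectral radii is classical [6, 12]. In one variable, Protasov [19] has classified the invariant subspaces of the transition matrices, and the univariate case of Theorem 2.5 is close to that work. In several variables these matrices are often reducible and no such factorization theory is available, see [4]. We work instead with invariant ideals of Laurent polynomials.

The theorem on the exponents $s_u$ is proved in Section 2. Section 3 contains the estimates of $\mathcal B(m,K)$, and the approximation classes are treated in Section 4.

## 2. Smoothness exponents for general refinable functions

In this section we show that the Sobolev embedding is sharp for $\phi$ only if $\phi$ is a univariate spline. Hypothesis (H) is not needed here. We begin with some notation. Sums and integrals of $u$-th powers have the usual meaning when $u=\infty$.

We identify finitely supported sequences on $\mathbb Z^d$ with Laurent polynomials $w=\sum w_kz^k$. Let $R$ be the ring of these, $R_N$ the subspace supported in $[-N,N]^d$, and $\|w\|_u$ the $\ell_u$ quasi-norm of the coefficients. With $z^2=(z_1^2,\dots,z_d^2)$, put

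$$A_j(z):=a(z)a(z^2)\cdots a(z^{2^{j-1}}),\qquad (T_{j,k}w)_n:=(A_jw)_{2^jn+k},\qquad E_j:=\{0,\dots,2^j-1\}^d,$$

where $A_0=1$ and $k,n\in\mathbb Z^d$. Then $\phi=\sum_k(A_j)_k\phi(2^j\cdot-k)$, and the definitions give

$$T_{i,l}T_{j,k}=T_{i+j,k+2^jl},\qquad T_{j,k}(z^lw)=T_{j,k-l}w,\qquad T_{j,k+2^jl}w=z^{-l}T_{j,k}w,\tag{2.1}$$

$$\|A_{i+j}w\|_u^u=\sum_{k\in E_j}\|A_iT_{j,k}w\|_u^u.\tag{2.2}$$

In particular, the $T_{j,k}$ with $k\in E_j$ are the products of length $j$ of the operators $T_{1,e}$, $e\in E_1$.

Fix $N_0$ with $a\in R_{N_0-1}$. Then $T_{1,e}R_N\subset R_{\lfloor(N+N_0)/2\rfloor}$. Thus these operators preserve $R_N$ for $N\ge N_0$, and all sufficiently long products map a given $R_N$ into $R_{N_0}$.

We call an ideal $J\subset R$ *invariant* if $T_{1,e}J\subset J$ for all $e\in E_1$. By (2.1) it is then preserved by every $T_{j,k}$. Put $J^\circ:=J\cap R_{N_0}$. If $J\ne0$, then $J^\circ\ne0$, because $A_jw\neq0$ for $w\ne0$. For such $J$ define, using Euclidean operator norms,

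$$\Lambda_u(j,J):=\Big(\sum_{k\in E_j}\|T_{j,k}|_{J^\circ}\|^u\Big)^{1/u},\qquad \rho_u(J):=\lim_{j\to\infty}\Lambda_u(j,J)^{1/j}.$$

By submultiplicativity the limit exists and $\Lambda_u(j,J)\ge\rho_u(J)^j$. Let $\{w^\nu\}$ be a basis of $J^\circ$. By (2.2), for each $N$ there is an $i$ such that

$$\Lambda_u(j,J)\asymp\max_\nu\|A_jw^\nu\|_u,\qquad \|A_{i+j}w\|_u\le C\Lambda_u(j,J)\|w\|_u\quad(w\in J\cap R_N),\tag{2.3}$$

uniformly in $j$. Considering the lexicographically leading coefficient of $A_jw^1$, we see that $\rho_u(J)\ge\rho_\infty(J)>0$.

To pass from functions to sequences, define the *fibres* of a continuous compactly supported $g$, and the cascade operators, by

$$g[x]:=\sum_kg(x+k)z^k,\qquad U_jg:=\sum_k(A_j)_k\,g(2^j\cdot-k).$$

Direct calculation gives

$$U_j\big(\phi(\cdot-t)\big)=\phi(\cdot-2^{-j}t),\qquad T_{j,k}(g[x])=(U_jg)[2^{-j}(x+k)],\tag{2.4}$$

$$\|U_jg\|_u^u=2^{-jd}\int_{[0,1]^d}\|A_j\,g[x]\|_u^u\,dx.\tag{2.5}$$

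Let $J_r$ be the linear span of the fibres $(\Delta^r_t\phi)[x]$, $x,t\in\mathbb R^d$. It is a nonzero ideal, it is invariant by (2.4), and $J_{r+1}\subset J_r$. The finite-dimensional spaces $J_r^\circ$ therefore coincide from some index $r_0$ on. We write

$$J_*:=J_{r_0},\qquad \Lambda_u(j):=\Lambda_u(j,J_*),\qquad\rho_u:=\rho_u(J_*).$$

**Lemma 2.1.** *For each $r\ge r_0$ there is a finite set $D_r\subset\mathbb R^d$ of dyadic rational points such that, for each $0<u\le\infty$,*

$$\omega_r(\phi,2^{-j})_u\asymp\omega_r(\psi,2^{-j})_u\asymp\max_{t\in D_r}\|\Delta^r_{2^{-j}t}\psi\|_u\asymp2^{-jd/u}\Lambda_u(j),\qquad j\ge0.$$

*In particular, $\rho_u=2^{d/u-s_u}$.*

*Proof.* Multiplication by $b$ is injective on each $R_N$. Taking fibres, we get $\|\Delta_h^r\psi\|_u\asymp\|\Delta_h^r\phi\|_u$ for $h$ in any bounded set. So we may assume $\psi=\phi$. We use freely that $\omega_r(f,2t)_u\le C\omega_r(f,t)_u$.

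We have $\Delta^r_{2^{-j}t}\phi=U_j\Delta_t^r\phi$. The fibres $(\Delta_t^r\phi)[x]$ with $|t|\le1$ and $x\in[0,1]^d$ form a bounded subset of some $J_r\cap R_N$. Hence (2.3) and (2.5) give

$$\omega_r(\phi,2^{-j})_u\le C\omega_r(\phi,2^{-i-j})_u\le C2^{-jd/u}\Lambda_u(j).$$

Conversely, $J_r^\circ$ lies in the span of finitely many fibres. Fibres depend continuously on $(x,t)$ and lie locally in a finite-dimensional space. So there are a finite set $D_r$ of dyadic points and a cube $Q$ such that

$$J_r^\circ\subset V:=\operatorname{span}\{(\Delta_t^r\phi)[x]:t\in D_r,\ x\in Q\}.$$

All quasi-norms on the dual of $V$ are equivalent. Thus, for every linear functional $\ell$ on $V$ and each basis element $w^\nu$ of $J_r^\circ$,

$$|\ell(w^\nu)|^u\le C\sum_{t\in D_r}\int_Q\big|\ell\big((\Delta_t^r\phi)[x]\big)\big|^u\,dx.$$

Take $\ell(w)=(A_jw)_k$ and sum over $k$. Since $\|A_jg[x]\|_u$ is $\mathbb Z^d$-periodic in $x$, (2.3) and (2.5) yield

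$$2^{-jd/u}\Lambda_u(j)\le C\max_{t\in D_r}\|\Delta^r_{2^{-j}t}\phi\|_u\le C\omega_r(\phi,2^{-j})_u.\qquad\square$$

The next lemma adapts the invariant norms of Protasov [18] to ideals. The additional property that we need is invariance under shifts.

**Lemma 2.2.** *Let $J\ne0$ be an invariant ideal and $0<u<\infty$. There is an absolutely homogeneous function $|\cdot|:J\to[0,\infty)$, not identically zero on $J^\circ$, such that $|\cdot|^{\min(1,u)}$ is subadditive, $|z^kw|=|w|$, and*

$$\sum_{k\in E_j}|T_{j,k}w|^u=\rho_u(J)^{ju}|w|^u,\qquad w\in J,\ j\ge0.\tag{2.6}$$

*Its kernel is an invariant ideal.*

*Proof.* For $\lambda>\rho_u(J)$ put $F_\lambda(w)^u:=\sum_{j\ge0}\lambda^{-ju}\|A_jw\|_u^u$. This is finite on $J$ by (2.3), and $F_\lambda$ has the stated homogeneity, subadditivity and shift invariance. By (2.2),

$$F_\lambda(w)^u=\|w\|_u^u+\lambda^{-u}\sum_{e\in E_1}F_\lambda(T_{1,e}w)^u.\tag{2.7}$$

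Let $\lambda\downarrow\rho_u(J)$. Since $\Lambda_u(j,J)\ge\rho_u(J)^j$, we have $M_\lambda:=\max_\nu F_\lambda(w^\nu)\to\infty$. The functions $F_\lambda/M_\lambda$ stay bounded at each point of $J^\circ$, and by iterating (2.7), at each point of $J$. By subadditivity they are equicontinuous on bounded subsets of each $J\cap R_N$.

A diagonal subsequence therefore converges pointwise on $J$ to a function $|\cdot|$ with $\max_\nu|w^\nu|=1$. Dividing (2.7) by $M_\lambda^u$ and passing to the limit gives (2.6) for $j=1$, hence for all $j$. The kernel is a shift-invariant subspace, that is, an ideal. It is invariant by (2.6). $\square$

We now come to the central step.

**Proposition 2.3.** *Suppose that $\rho_u(J)=\rho_\infty(J)$ for some invariant ideal $J\neq0$ and some $u<\infty$. Then $\phi$ is a spline.*

*Proof.* Since $\rho_u(J)$ is nonincreasing in $u$, we may assume $u\ge1$. Among the nonzero invariant ideals with $\rho_u(J)=\rho_\infty(J)$, choose one with $\dim J^\circ$ minimal, and call the common value $\rho$. Let $|\cdot|$ be the seminorm of Lemma 2.2 and $I$ its kernel. Then $\dim I^\circ<\dim J^\circ$. So either $I=0$, or $\rho_\infty(I)<\rho_u(I)\le\rho$.

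The joint spectral radius of a block triangular family is the largest of those of its diagonal blocks [1]. Hence the operators $T_{1,e}$ have joint spectral radius $\rho$ on $J^\circ/I^\circ$. On this quotient $|\cdot|$ is a norm, and for every $j$ some product of length $j$ has operator norm at least $\rho^j$. Together with (2.6), this shows that the compact sets

$$\Big\{w\in J^\circ/I^\circ:\ |w|=1,\ \max_{k\in E_j}|T_{j,k}w|=\rho^j\Big\}$$

are nonempty and decrease with $j$. Let $w\in J^\circ$ represent a point of their intersection. For each $j$, a single term exhausts the sum (2.6). So there is $k_j\in E_j$ with

$$T_{j,k}w\notin I\quad\Longleftrightarrow\quad k\in k_j+2^j\mathbb Z^d.\tag{2.8}$$

We claim that $I=0$. Otherwise take $\beta\in I$ with $\beta_0\ne0$, and take $j$ so large that the support of $\beta$ meets $2^j\mathbb Z^d$ only at $0$. Since $I$ is an invariant ideal,

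$$\sum_l\beta_l\,T_{j,k_j-l}w=T_{j,k_j}(\beta w)\in I.$$

By (2.8), exactly one term on the left lies outside $I$. This is a contradiction.

Now (2.8) says that $A_j(z)w(z)=z^{k_j}P_j(z^{2^j})$ with $P_j\in R_{N_0}$. Let $H$ be the lowest nonzero homogeneous term in the Taylor expansion of $w(e^{-\mathrm i\xi})$ at $0$, and let $n$ be its degree. From $\hat\phi(\xi)=2^{-jd}A_j(e^{-\mathrm i2^{-j}\xi})\hat\phi(2^{-j}\xi)$ we obtain

$$2^{jn}w(e^{-\mathrm i2^{-j}\xi})\,e^{\mathrm i2^{-j}k_j\cdot\xi}\,\frac{\hat\phi(\xi)}{\hat\phi(2^{-j}\xi)}=2^{j(n-d)}P_j(e^{-\mathrm i\xi}).$$

Pass to a subsequence with $2^{-j}k_j\to\theta$. The left side converges locally uniformly on $\mathbb C^d$, and the right side stays in a finite-dimensional space. Therefore

$$H(\xi)\hat\phi(\xi)=e^{-\mathrm i\theta\cdot\xi}P(e^{-\mathrm i\xi})\quad\text{for some }0\ne P\in R.\tag{2.9}$$

Here $n\ge1$, since $\phi$ is not a sum of point masses.

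If $H(\xi)=0$ with $\xi\in\mathbb C^d$, then $P(e^{-\mathrm it\xi})=0$ for all $t$. Distinct exponentials are linearly independent, so $(k-k')\cdot\xi=0$ for two distinct points $k,k'$ in the support of $P$. By the Nullstellensatz, $H$ divides a power of the product of these linear forms. Thus $H(\xi)=c\prod_{\nu=1}^n(v_\nu\cdot\xi)$ with $v_\nu\in\mathbb Z^d\setminus\{0\}$. After changing signs we may assume that all $v_\nu$ lie in an open half-space bounded by a hyperplane through $0$.

By (2.9), $\zeta:=\partial_{v_1}\cdots\partial_{v_n}\phi$ is a finite combination of point masses. Let $\Theta$ be the image of Lebesgue measure on $[0,\infty)^n$ under $t\mapsto\sum t_\nu v_\nu$. It is locally finite and satisfies $\partial_{v_1}\cdots\partial_{v_n}\Theta=\delta_0$. As $\phi$ has compact support, $\phi=\zeta*\Theta$.

The $v_\nu$ span $\mathbb R^d$, since otherwise $\phi$ would be supported on a null set. So $\Theta$ is a multivariate truncated power, which is polynomial on each component of the complement of the hyperplanes spanned by the $v_\nu$, see [5]. Hence $\phi$ is a spline. $\square$

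For $d=1$, (2.9) is the familiar form of a refinable spline, see [15]. The exponents of a spline can be computed directly.

**Lemma 2.4.** *If $\phi$ is a spline, there is an integer $\mu\ge1$ such that $\omega_r(\phi,t)_u\asymp t^{\mu+1/u}$, $0<t\le1$, for each $0<u\le\infty$ and each $r$ exceeding the degrees of the polynomial pieces.*

*Proof.* Consider two cells with a common facet in the hyperplane $\{\ell=0\}$, where $\ell$ is affine. Their polynomials are either equal or differ by $\ell^\nu\pi$, where $\nu\ge1$ and $\ell$ does not divide $\pi$. Let $\mu$ be the least $\nu$ that occurs. Derivatives of order less than $\mu$ have no jumps across facets, so $\phi\in W^\mu(L_\infty)$. Thus $|\Delta^r_h\phi|\le C|h|^\mu$. For $|h|\le1$ this difference vanishes outside a set of measure $O(|h|)$, which gives the upper bound.

On a small ball centred on a suitable facet we have $\phi=\pi_0+\ell_+^\mu\pi$, with polynomials $\pi_0,\pi$ and $|\pi|\ge c>0$. Choose $v$ with $\ell(x+tv)=\ell(x)+t$. For small $t$, and $x$ near the centre with $-rt<\ell(x)<-(r-1)t$,

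$$\Delta^r_{tv}\phi(x)=(\ell(x)+rt)^\mu\,\pi(x+rtv).$$

This gives the lower bound. $\square$

**Theorem 2.5.** *Let $\phi$ be a continuous, compactly supported refinable function on $\mathbb R^d$ with a finite mask and $\int\phi=1$. If $d=1$ and $\phi$ is a spline, then $s_u-d/u$ is constant. Otherwise it is strictly increasing on $0<u\le\infty$.*

*Proof.* For a spline, $s_u-d/u=\mu-(d-1)/u$ by Lemma 2.4. If $\phi$ is not a spline, Proposition 2.3 gives $\rho_u>\rho_\infty$ for all finite $u$. For $u<v<\infty$ we have $\Lambda_v(j)^v\le\Lambda_u(j)^u\Lambda_\infty(j)^{v-u}$, and so

$$\rho_v\le\rho_u^{u/v}\rho_\infty^{1-u/v}<\rho_u.\tag{2.10}$$

It remains to recall that $\rho_u=2^{d/u-s_u}$. $\square$

## 3. Bernstein inequalities for oversampled wave packets

In this section we estimate $\mathcal B(m,K)$, first from below and then from above. From now on we assume (H). We fix an integer $r\ge r_0$ with $r>s$, also exceeding the degrees of the pieces if $\phi$ is a spline, and put $m_0:=r+1$. Note that $2^\kappa=\rho_\tau/\rho_p$, and that

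$$\|\Delta_h^rf\|_\tau\le C|h|^\gamma|f|_B.\tag{3.1}$$

**Proposition 3.1.** *For $m\ge m_0$, $K\ge0$ and $\varepsilon>0$,*

$$\mathcal B(m,K)\ge c\,m^{\gamma/d}\frac{\Lambda_\tau(K)}{\Lambda_p(K)}\ge c_\varepsilon m^{\gamma/d}2^{(\kappa-\varepsilon)K}.$$

*Proof.* Choose $K_1$ with $D_{2r}\subset2^{-K_1}\mathbb Z^d$. For $K\ge K_1$, let $h\in2^{K_1-K}D_{2r}$ maximize $\|\Delta^{2r}_h\psi\|_\tau$. By Lemma 2.1 and the doubling property of the moduli,

$$\|\Delta_h^{2r}\psi\|_\tau\ge c2^{-Kd/\tau}\Lambda_\tau(K),\qquad\|\Delta_h^r\psi\|_p\le C2^{-Kd/p}\Lambda_p(K).$$

Let $S$ be the sum of $n=\lfloor m/m_0\rfloor$ widely separated integer translates of $\Delta_h^r\psi$. Then $S\in\Sigma_m(X_K(\psi))$ and $\|S\|_p=n^{1/p}\|\Delta_h^r\psi\|_p$. By (3.1),

$$|S|_B\ge c2^{K\gamma}n^{1/\tau}\|\Delta_h^{2r}\psi\|_\tau.$$

The first inequality follows, because $1/\tau-1/p=\gamma/d$. For the finitely many $K<K_1$, use separated translates of $\psi$ itself. The second inequality follows from the definition of $\rho_u$. $\square$

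For splines this estimate is sharp in both variables.

**Proposition 3.2.** *If $\phi$ is a spline, then $\mathcal B(m,K)\asymp(m2^{(d-1)K})^{\gamma/d}$, uniformly in $m\ge m_0$ and $K\ge0$.*

*Proof.* By Lemmas 2.1 and 2.4, $\Lambda_u(K)\asymp2^{K((d-1)/u-\mu)}$. So Proposition 3.1 gives the lower bound.

For $d=1$ we use Petrushev's inequality [17]: a compactly supported piecewise polynomial $S$ of degree less than $r$, with $n$ arbitrary knots, satisfies

$$|S|_B\le Cn^\gamma\|S\|_p.\tag{3.2}$$

Elements of $\Sigma_m(X_K(\psi))$ have $O(m)$ knots, so the upper bound follows.

Let $d\ge2$ and $g=\psi(\cdot-k/2^K)$. By (1.1) it suffices to write $g$ with $O(2^{(d-1)K})$ elements of $X_0(\phi)$. Local linear independence provides a bounded, compactly supported $\tilde\phi$ with $\int\phi(y-l)\tilde\phi(y)\,dy=\delta_{l,0}$. Put

$$Q_jf:=\sum_l\Big(\int f(2^{-j}(y+l))\tilde\phi(y)\,dy\Big)\phi(2^j\cdot-l).$$

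Then $Q_jQ_{j-1}=Q_{j-1}$, and $Q_jg=g$ for $j\ge K$. The value $Q_jf(x)$ depends only on the values of $f$ within distance $C2^{-j}$ of $x$.

We show that every $Q_j$ reproduces each polynomial piece $\pi$ of $g$. By locality, $Q_j\pi=\pi$ on a fixed ball for all large $j$. For each $x$, the function $l\mapsto(Q_j\pi-\pi)(x+2^{-j}l)$ is a polynomial on $\mathbb Z^d$ of degree at most $\deg\pi$. For large $j$ it vanishes on a cubical block of $(1+\deg\pi)^d$ points, and hence identically. Thus $Q_0$ fixes $\pi(2^{-j}\cdot)$ for all large $j$. It therefore fixes each homogeneous component of $\pi$, and so $Q_j\pi=\pi$ for all $j$.

Now write

$$g=Q_0g+\sum_{j=1}^KQ_j(g-Q_{j-1}g).$$

In the $j$-th summand, the coefficient of $\phi(2^j\cdot-l)$ vanishes unless $2^{-j}l$ lies within $C2^{-j}$ of the support of $g$ and of one of the hyperplanes of $g$. There are $O(2^{(d-1)j})$ such $l$, uniformly in $k$ and $K$. Summing over $j$ completes the proof. $\square$

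For the rest of this section $d=1$. We shall show that, for a fixed number of terms, nothing is worse than the finite differences used in Proposition 3.1. Parts (a) and (b) of the next lemma are closely related to results of Protasov [19]. We prove them in the form needed here.

**Lemma 3.3.** *Let $d=1$, $N\ge N_0$ and $0<u<\infty$.*

(a) *Every nonzero invariant ideal contains $J_*^\circ$.*

(b) *Uniformly in $j$, we have $\|A_jw\|_u\asymp\rho_u^j\|w\|_u$ for $w\in J_*\cap R_N$, and $\|A_jw\|_u\ge c\rho_u^j\|w\|_u$ for $w\in R_N$.*

(c) *If $\phi$ is not a spline, then $\eta_j:=\sup_{0\ne w\in R_N}\|A_jw\|_\infty/\|A_jw\|_p\to0$.*

*Proof.* (a) Let $I$ be invariant and $0\neq\beta\in I$. Let $\mathcal G$ be the space of continuous compactly supported functions whose fibres all lie in $I$. It is translation invariant and closed under uniform limits with uniformly bounded supports. Hence it is closed under convolution with any $\chi\in C_c^\infty$. It contains $\sum\beta_k\phi(\cdot-k)$, and by (2.4) also $\sum\beta_k\phi(\cdot-2^{-j}k)$.

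Let $n\ge0$ be the order of vanishing of $\beta$ at $z=1$. Convolving the last function with $2^{jn}\chi$ and letting $j\to\infty$, we get $\phi*\chi^{(n)}\in\mathcal G$. For $r'\ge n$, the function $\Delta_t^{r'}\chi$ is the $n$-th derivative of an element of $C_c^\infty$, so $(\Delta_t^{r'}\phi)*\chi\in\mathcal G$. Letting $\chi$ run through an approximate identity gives $J_{r'}\subset I$. For large $r'$ we have $J_{r'}^\circ=J_*^\circ$.

(b) Apply Lemma 2.2 to $J_*$. The kernel does not contain $J_*^\circ$, so it is zero by (a). Hence $|\cdot|\asymp\|\cdot\|_u$ on the finite-dimensional space $J_*\cap R_N$. The first assertion now follows from (2.2) and (2.6).

For the second, fix $0\ne\beta\in J_*$. Applying the first assertion with a larger $N$, we get

$$\|A_jw\|_u\ge c\|A_j\beta w\|_u\asymp\rho_u^j\|\beta w\|_u\asymp\rho_u^j\|w\|_u .$$

(c) Suppose the assertion fails. Then, along a sequence of $j\to\infty$, there are $w^j\in R_N$ and shifts $y^j$ of $A_jw^j/\|A_jw^j\|_p$ with $|y^j_0|\ge\varepsilon>0$. With $\beta$ as above, (2.3) and (b) give

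$$\|\beta y^j\|_\infty\le C\Lambda_\infty(j-i)\rho_p^{-j}\to0,$$

since $\rho_\infty<\rho_p$ by Theorem 2.5. A pointwise limit of a subsequence is a nonzero $y\in\ell_p(\mathbb Z)$ with $\beta*y=0$. The $\ell_p$-solutions of this recurrence then form a nonzero, finite-dimensional, shift-invariant space. Such a space contains an eigenvector of the shift. But no nonzero two-sided geometric sequence lies in $\ell_p$. $\square$

We next treat sums with a single dilation level. The second assertion below will let us separate different levels.

**Lemma 3.4.** *Let $d=1$ and suppose $\phi$ is not a spline. For each $m$ there are a constant $C_m$ and a function $\varepsilon_m(\delta)$, tending to $0$ with $\delta$, with the following property. If $K\ge0$ and $S=\sum_{\nu=1}^mc_\nu\phi(\cdot-t_\nu)$ with $t_{\nu+1}-t_\nu\ge2^{-K}$, then*

$$|S|_B\le C_m2^{\kappa K}\|S\|_p,\qquad\|S\|_{L_p(I)}\le\varepsilon_m(\delta)\|S\|_p\tag{3.3}$$

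*for every interval $I$ of length at most $\delta$.*

*Proof.* We use induction on $m$, the case $m=1$ being clear. Constants may depend on $m$. Choose $L\geq1$ with $\operatorname{supp}\phi\subset[-L/2,L/2]$, and let $\Gamma$ be the largest gap $t_{\nu+1}-t_\nu$. If $\Gamma>L$, then $S$ is a sum of two disjointly supported functions with fewer terms, and (3.3) follows from the induction hypothesis.

Otherwise translate so that $t_1=0$, and choose $j\ge1$ with $L<2^j\Gamma\le2L$. Then $j\le K+\log_2(2L)$. For $0\le i\le j$ put

$$g_i:=\sum_\nu c_\nu\phi(\cdot-2^it_\nu),\qquad\text{so that}\quad S=U_ig_i.$$

All $g_i$ are supported in $[-L,2mL]$. The function $g_j$ has a gap larger than $L$, so (3.3) is already known for it, with $(K-j)_+$ in place of $K$.

For $x\in[0,1]$ and $|h|\le1$, the fibres $g_i[x]$ lie in a fixed $R_N$, and the fibres $(\Delta_h^rg_i)[x]$ lie in $J_*\cap R_N$. Also $\Delta^r_{2^{-i}h}S=U_i\Delta^r_hg_i$. Hence (2.5) and Lemma 3.3(b) give

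$$\|g_i\|_p\le C2^{is_p}\|S\|_p,\qquad\omega_r(S,2^{-i}t)_\tau\le C2^{-is_\tau}\omega_r(g_i,t)_\tau\quad(0<t\le1).\tag{3.4}$$

We split the sum $|S|_B^\tau=\sum_i(2^{i\gamma}\omega_r(S,2^{-i})_\tau)^\tau$ into three parts. The terms with $i<0$ contribute at most $C\|S\|_\tau^\tau\le C\|S\|_p^\tau$. For $0\le i<j$, (3.4) and Hölder's inequality give

$$2^{i\gamma}\omega_r(S,2^{-i})_\tau\le C2^{i(\gamma-s_\tau)}\|g_i\|_p\le C2^{\kappa i}\|S\|_p.$$

By (3.4) applied to $g_j$, the terms with $i\ge j$ contribute at most the $\tau$-th power of

$$C2^{j(\gamma-s_\tau)}|g_j|_B\le C2^{j(\gamma-s_\tau)}2^{\kappa(K-j)_+}\|g_j\|_p\le C2^{\kappa K}\|S\|_p.$$

Since $\kappa>0$, the first inequality in (3.3) follows.

For the second, let $\varepsilon>0$, and use Lemma 3.3(c) to fix $i$ with $\eta_i\le\varepsilon$. If $j\ge i$ and $\delta\le2^{-i}$, then by (2.5)

$$\|S\|^p_{L_p(I)}\le2^{-i}\int_0^1\|A_i\,g_i[x]\|_\infty^p\,dx\le\varepsilon^p\|S\|_p^p.$$

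If $j<i$, then

$$\|S\|_{L_p(I)}\le\|A_j\|_1\sup_{|I'|\le2^i\delta}\|g_j\|_{L_p(I')},$$

where $I'$ runs through intervals. By (3.3) for $g_j$ and by (3.4), this is at most $\varepsilon\|S\|_p$ once $\delta$ is small in terms of $\varepsilon$, $i$ and $m$. $\square$

**Theorem 3.5.** *Assume* (H) *and let $d=1$. For every $m\ge m_0$ there is a constant $C_m$ such that*

$$c\,m^\gamma2^{\kappa K}\le\mathcal B(m,K)\le C_m2^{\kappa K},\qquad K\ge0.$$

*Proof.* By (2.3) and Lemma 3.3(b), $\Lambda_u(K)\asymp\rho_u^K$ for finite $u$. So the lower bound follows from Proposition 3.1. For splines $\kappa=0$, and the upper bound is contained in Proposition 3.2.

Suppose that $\phi$ is not a spline. Since $b$ is finitely supported, it suffices to consider $S\in\Sigma_m(X_K(\phi))$. We use induction on the number of dilation levels in $S$, for all $m$ simultaneously. The ratio $|S|_B/\|S\|_p$ is invariant under dyadic dilations, so we may assume that the coarsest level is $0$. Lemma 3.4 settles the case of one level.

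In general write $S=S_0+S_1$, where $S_0$ collects the terms of level $0$, and let $j\ge1$ be the next level. The support of $S_1$ is covered by $m$ intervals of length $L2^{-j}$. By Lemma 3.4 there is $j_0(m)$, independent of $K$, such that for $j\ge j_0(m)$

$$\|S_0\|_{L_p(\operatorname{supp}S_1)}\le\tfrac12\|S_0\|_p.$$

In this case $\|S_0\|_p\le2\|S\|_p$ and $\|S_1\|_p\le3\|S\|_p$, and we apply the induction hypothesis to $S_0$ and $S_1$ separately.

If $j<j_0(m)$, the refinement equation expresses $S_0$ by at most $C2^{j_0(m)}m$ elements of $X_K(\phi)$ of level $j$. This removes one level, and the induction hypothesis applies again. $\square$

*Remark 3.6.* The first inequality in (2.10) gives $\kappa\ge\gamma p\,(s_\infty-s_p+1/p)$ when $d=1$. The Daubechies scaling function with four coefficients has $s_2=1$ and $s_\infty=2-\log_2(1+\sqrt3)>0.55$, see [9, 6]. For this function and $p=2$, the Bernstein constants therefore grow at least like $2^{\gamma K/10}$.

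*Remark 3.7.* The factor $2^{\gamma K}$ in (1.2) cannot be improved in general. Take

$$a(z)=\frac{(1+z)^3(1+\mathrm iz)}{4+4\mathrm i}.$$

The product formula gives $|\hat\phi(\xi)|\le C(1+|\xi|)^{-5/2}$, so (H) holds with $s=1$. The ideal $J=(1-z)^3R$ is invariant. It contains no smaller nonzero invariant ideal, since $\beta(z^2)$ divides $(1+\mathrm iz)\beta(z)$ only when $\beta$ is a monomial. Thus $J\cap J_*=J$, and $J^\circ=J_*^\circ$ by Lemma 3.3(a). From

$$(1-z)^3A_j(z)=(4+4\mathrm i)^{-j}(1-z^{2^j})^3\prod_{l<j}(1+\mathrm iz^{2^l})$$

we read off $\rho_u=2^{1/u-5/2}$. Hence $s_u=5/2$ for all $u$, and $\kappa=\gamma$.

## 4. Approximation with infinitely oversampled systems

In this section we compare the approximation classes of $X_\infty(\psi)$ and $X_K(\psi)$. We need sums of $m_0$ terms that stay away from all bounded subsets of $B$, which is more than having a large Besov norm. Put

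$$E(f,M):=\inf\{\|f-V\|_p:\ V\in B,\ |V|_B\le M\}.$$

**Lemma 4.1.** *Suppose that $d\ge2$ or that $\phi$ is not a spline. There are $0<\eta<1$ and functions $S_n\in\Sigma_{m_0}(X_\infty(\psi))$, supported in a fixed ball and with $\|S_n\|_p=1$, such that for every $M$ we have $E(S_n,M)\ge2\eta$ for all large $n$.*

*Proof.* Let $h\in2^{-n}D_{2r}$ maximize $\|\Delta_h^{2r}\psi\|_p$. By Lemma 2.1,

$$\|\Delta_h^r\psi\|_p\asymp\|\Delta_h^{2r}\psi\|_p\asymp2^{-nd/p}\Lambda_p(n).$$

Put $S_n:=\Delta_h^r\psi/\|\Delta_h^r\psi\|_p$ and $G:=\Delta_h^rS_n$. Then $\|G\|_p\ge c_0>0$. Since $\rho_\infty<\rho_p$ by Theorem 2.5,

$$\|G\|_\infty\le C2^{nd/p}\Lambda_\infty(n)/\Lambda_p(n)=o(2^{nd/p}).$$

Let $|V|_B\le M$ and $F:=\Delta_h^rV$. By (3.1), $\|F\|_\tau\le CM2^{-n\gamma}$. As $d(p-\tau)/p=\gamma\tau$, we obtain

$$\int_{\{|G|\le2|F|\}}|G|^p\le2^\tau\|G\|_\infty^{p-\tau}\|F\|_\tau^\tau=o(1),$$

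uniformly in $V$. On the complementary set, $|G|\le2|G-F|$. Therefore

$$c_0\le o(1)+2\|\Delta_h^r(S_n-V)\|_p\le o(1)+2^{r+1}\|S_n-V\|_p,$$

and we may take $\eta=\min(1/2,\,2^{-r-3}c_0)$. $\square$

We can now prove the main result.

**Theorem 4.2.** *Assume* (H).

(i) *If $d=1$ and $\phi$ is a spline, then for all sufficiently large $K$, $0<\alpha<\gamma$ and $0<q\le\infty$,*

$$\mathcal A_q^\alpha(L_p,X_\infty(\psi))=\mathcal A_q^\alpha(L_p,X_K(\psi))=(L_p,B)_{\alpha/\gamma,q}.$$

(ii) *In every other case, let $\{\varepsilon_m\}$ and $\{\delta_m\}$ be positive sequences decreasing to $0$. There is a compactly supported $f\in L_p$ such that*

$$\sigma_m(f,X_\infty(\psi))_p\le\varepsilon_m\qquad\text{for all }m\ge1,$$

*while for each finite $K$,*

$$\sigma_m(f,X_K(\psi))_p\ge\delta_m\qquad\text{for all large }m.$$

*Moreover, $f$ belongs to none of the spaces $(L_p,B)_{\theta,q}$, $0<\theta<1$. In particular, for $\alpha,\alpha'>0$, no class $\mathcal A^\alpha_q(L_p,X_\infty(\psi))$ is contained in a class $\mathcal A^{\alpha'}_{q'}(L_p,X_K(\psi))$ with $K$ finite.*

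*Proof.* (i) By [3, Proposition 2.5], for large $K$ we have the Jackson inequality

$$\sigma_m(f,X_K(\psi))_p\le Cm^{-\gamma}|f|_B,\qquad f\in B.$$

It then holds for $X_\infty(\psi)$ as well. By (3.2), the matching Bernstein inequality holds for both dictionaries. The theorem of DeVore and Popov [8] identifies the approximation classes of a scheme satisfying these two inequalities with $(L_p,B)_{\alpha/\gamma,q}$.

(ii) We may assume $\delta_m\ge1/m$. Let $\eta$ and $S_n$ be as in Lemma 4.1. Choose $c_i>0$ decreasing so fast that

$$\sum_{l\ge i}c_l\le\varepsilon_{im_0},\qquad\sum_{l>i}c_l\le\eta c_i,\qquad i\ge1,$$

and choose integers $M_1<M_2<\cdots$ with $\delta_{M_i}\le\eta c_i$.

Starting from $f_0=0$, put $f_i:=f_{i-1}+c_iS_{n_i}$, with $n_i$ so large that

$$E(f_i,2^{M_{i+1}})\ge2\eta c_i.$$

This is possible by Lemma 4.1, because the functions $(V-f_{i-1})/c_i$ with $|V|_B\le2^{M_{i+1}}$ form a bounded subset of $B$. Let $f$ be the $L_p$-limit of the $f_i$.

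If $(i-1)m_0\le m<im_0$, then

$$\sigma_m(f,X_\infty(\psi))_p\le\|f-f_{i-1}\|_p\le\varepsilon_{im_0}\le\varepsilon_m.$$

If $M_i\le m<M_{i+1}$, then

$$E(f,2^m)\ge2\eta c_i-\|f-f_i\|_p\ge\eta c_i\ge\delta_m.\tag{4.1}$$

Fix $K$. In the definition of $\sigma_m(f,X_K(\psi))_p$ it suffices to consider approximants $V$ with $\|V\|_p\le2\|f\|_p$. By (1.2), these satisfy $|V|_B\le2^m$ when $m$ is large. So (4.1) gives the lower bound.

Finally, $f\in(L_p,B)_{\theta,q}$ would give, for each $t>0$, a function $V$ with $\|f-V\|_p+t|V|_B\le Ct^\theta$. Then $E(f,M)=O(M^{-\theta/(1-\theta)})$, which contradicts (4.1) and $\delta_m\ge1/m$. $\square$

We finish with the answer to the question of Kyriazis and Petrushev for wave packets.

**Corollary 4.3.** *Assume* (H), *and let $X=\{\psi(\lambda\cdot-t):\lambda\in\mathbb R\setminus\{0\},\ t\in\mathbb R^d\}$. The Bernstein inequality*

$$|S|_B\le Cm^{\gamma/d}\|S\|_p,\qquad S\in\Sigma_m(X),\ m\ge1,$$

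*holds if and only if $d=1$ and $\phi$ is a spline. In all other cases $|S|_B/\|S\|_p$ is already unbounded on $\Sigma_{m_0}(X)$.*

*Proof.* For a univariate spline, apply (3.2). Otherwise $\kappa>0$ by Theorem 2.5, and $\mathcal B(m_0,K)\to\infty$ by Proposition 3.1. $\square$

*Remark 4.4.* When $\phi$ is not a spline, we have not determined the joint order of $\mathcal B(m,K)$ in $m$ and $K$. If in addition $d\ge2$, the exact growth for fixed $m$ also remains open. In that case Proposition 3.1 and (1.2) place the exponent between $\kappa>0$ and $\gamma$.

## References

[1] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 166:21–27, 1992.

[2] L. Borup, R. Gribonval, and M. Nielsen. Bi-framelet systems with few vanishing moments characterize Besov spaces. *Appl. Comput. Harmon. Anal.*, 17(1):3–28, 2004.

[3] L. Borup and M. Nielsen. On approximation with wave packets generated from a refinable function. Report R-2004-04, Aalborg University, 2004. Journal version: *Proc. Amer. Math. Soc.*, 133(8):2409–2418, 2005. Statement numbers refer to the report.

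[4] M. Charina and V. Yu. Protasov. Regularity of anisotropic refinable functions. *Appl. Comput. Harmon. Anal.*, 47(3):795–821, 2019.

[5] W. Dahmen. On multivariate B-splines. *SIAM J. Numer. Anal.*, 17(2):179–191, 1980.

[6] I. Daubechies and J. C. Lagarias. Two-scale difference equations II. Local regularity, infinite products of matrices and fractals. *SIAM J. Math. Anal.*, 23(4):1031–1079, 1992.

[7] R. A. DeVore. Nonlinear approximation. *Acta Numer.*, 7:51–150, 1998.

[8] R. A. DeVore and V. A. Popov. Interpolation spaces and nonlinear approximation. In *Function spaces and applications (Lund, 1986)*, volume 1302 of *Lecture Notes in Math.*, pages 191–205. Springer, Berlin, 1988.

[9] T. Eirola. Sobolev characterization of solutions of dilation equations. *SIAM J. Math. Anal.*, 23(4):1015–1030, 1992.

[10] R. Gribonval and M. Nielsen. On approximation with spline generated framelets. *Constr. Approx.*, 20(2):207–232, 2004.

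[11] R.-Q. Jia. A Bernstein-type inequality associated with wavelet decomposition. *Constr. Approx.*, 9(2-3):299–318, 1993.

[12] R.-Q. Jia. Subdivision schemes in $L_p$ spaces. *Adv. Comput. Math.*, 3:309–341, 1995.

[13] R.-Q. Jia. Shift-invariant spaces on the real line. *Proc. Amer. Math. Soc.*, 125(3):785–793, 1997.

[14] G. Kyriazis and P. Petrushev. New bases for Triebel-Lizorkin and Besov spaces. *Trans. Amer. Math. Soc.*, 354(2):749–776, 2002.

[15] W. Lawton, S. L. Lee, and Z. Shen. Characterization of compactly supported refinable splines. *Adv. Comput. Math.*, 3:137–145, 1995.

[16] M. Nielsen. Failure of isotropic Bernstein inequalities for Gaussian and rational kernels. Preprint, arXiv:2612.06542, 2026.

[17] P. Petrushev. Direct and converse theorems for spline and rational approximation and Besov spaces. In *Function spaces and applications (Lund, 1986)*, volume 1302 of *Lecture Notes in Math.*, pages 363–377. Springer, Berlin, 1988.

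[18] V. Yu. Protasov. The generalized joint spectral radius. A geometric approach. *Izv. Math.*, 61(5):995–1030, 1997.

[19] V. Yu. Protasov. Spectral factorization of 2-block Toeplitz matrices and refinement equations. *St. Petersburg Math. J.*, 18(4):607–646, 2007.
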